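# The gate cost of saving auxiliary bits in field-based quantum state tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary-correlated quantum state tomography reconstructs an $n$-qubit state from two measurement settings. Its circuit is specified by a Gate Matrix, which needs at least $n$ auxiliary bits and at least $n(n+1)/2$ controlled gates. Zhao et al. showed that these minima are incompatible, and left open how small either cost can be when the other is minimal. We study both questions for Gate Matrices of *field type*, meaning multiplication tables in a field of characteristic two. This class contains their solutions and every Gate Matrix with $n$ auxiliary bits that realizes the standard mutually unbiased bases.

Within this class, $n$ auxiliary bits force more than $5n^2/8$ gates, and $5n^2/8+3n/4$ suffice when $n=2\cdot3^j$. The underlying theorem is that multiplication in $\mathbb F_{2^n}$ has at least $\lfloor5n^2/4\rfloor$ nonzero structure constants in any bases, a bound attained for infinitely many $n$. For almost all $n$, the lower bound $(5/8-o(1))n^2$ survives $o(\log n)$ additional bits. Under the generalized Riemann hypothesis, this range is best possible. We also determine exactly how many bits a field-type matrix needs to reach the minimum gate count. Gate Matrices outside this class remain open.

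## I. Introduction

Quantum state tomography determines a density matrix from measurements on many copies of a state. Complete sets of mutually unbiased bases (MUBs) do this with high statistical efficiency [1], and for qubits they can be measured with S, CZ and Hadamard gates [2]. However, they involve $2^n+1$ settings.

Zhao, Zhang, Zhang, Yu and Yin [3] reduce the number of settings to two by letting auxiliary bits control the S and CZ gates. The wiring is recorded in a Gate Matrix, and finding a good one is their *Gate Matrix Problem*. They give a solution with $n$ bits, based on [2], and a solution with $n(n+1)/2$ gates and $2n-1$ bits. They prove that $n$ bits require more than $n(n+1)/2$ gates, but do not bound the excess further. They also observe that $n+1$ bits allow the minimum gate count when $n=2,4,10,12,18,28$.

A related question arises in finite-field arithmetic, where one counts the nonzero structure constants of $\mathbb F_{2^n}$. Normal bases need at least $n(2n-1)$ of them [4]. Shifted polynomial bases can be sparser [5], as can redundant representations by roots of unity [6]. For arbitrary bases, we know of no earlier lower bound that improves the leading term of the trivial $n^2$.

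This paper proves the bound $\lfloor5n^2/4\rfloor$ for arbitrary bases and shows that certain shifted polynomial bases attain it. For field-type Gate Matrices, a single auxiliary bit can therefore be worth a quadratic number of gates. Whenever $n+1$ is a prime with primitive root 2, going from $n+1$ bits to $n$ costs at least $n^2/8-1$ additional gates.

The proof uses the induction behind Pollard's addition theorem for groups of prime order [7]. Finite subgroups obstruct that theorem in other groups. The extension of Hamidoune and Serra [8] loses a term $|H|^2/4$ for a subgroup $H$, which can consume the whole excess sought here; see [9] for recent progress. Our additional ingredient is that a coset of a nontrivial finite multiplicative subgroup of a field sums to zero. This forces long expansions of products, whose cost compensates for the loss.

Our bounds concern the Gate Matrix layout. General Clifford circuits can measure an individual basis of the standard MUBs with $O(n\log n)$ gates [10].

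Section II describes the circuits and the field-type class. Section III treats the minimum number of auxiliary bits, and Section IV treats additional bits. The longer proofs are in Appendices A–C.

## II. Theoretical Foundation

### A. Circuits and Gate Matrices

Let $n\ge2$, and write $m$ for the number of auxiliary bits, called $n_f$ in [3]. A Gate Matrix is a symmetric $n\times n$ array of label sets $G_{ij}\subseteq\{1,\dots,m\}$. We also regard these sets as vectors in $\mathbb F_2^m$.

A label $c\in G_{ii}$ places an S gate on qubit $i$, controlled by auxiliary bit $c$. A label $c\in G_{ij}$ with $i<j$ places a CZ gate on qubits $i,j$, controlled in the same way. Hadamard gates and readout follow. With quantum auxiliary bits, the controlled gates are CS and CCZ gates. The numbers of controlled gates and of labels are
$$g(G)=\sum_{i\le j}|G_{ij}|,\qquad \ell(G)=\sum_{i,j}|G_{ij}|.$$

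We call $G$ *valid* if it satisfies the linear independence condition of [3]:
$$\sum_{i,j}x_iy_jG_{ij}\ne0\qquad\text{for all nonzero }x,y\in\mathbb F_2^n.\tag{1}$$
A valid matrix has $m\ge n$ and no empty cell. Hence
$$g(G)\ge\frac{\ell(G)+n}{2}\ge\frac{n(n+1)}2.\tag{2}$$
It is *single* if each cell has one label, that is, if $g(G)=n(n+1)/2$.

For an auxiliary string $f$, define a binary symmetric matrix by $(\Gamma_f)_{ij}=f\cdot G_{ij}$. Since $S^2=Z$ only flips a readout bit, the measured basis depends only on $\Gamma_f$. It is the joint eigenbasis of the Pauli operators $X^xZ^{\Gamma_fx}$.

For convenient post-processing, Ref. [3] adopts the convention $G_{ii}=\{i\}$. We do not impose it, because it does not affect the statistics. Indeed, taking $x=y$ in Eq. (1) shows that the vectors $G_{ii}$ are independent. An invertible linear relabeling of $f$ therefore restores the convention, and the estimator and error bounds of [3] apply.

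### B. Gate Matrices of field type

We say that $G$ has *field type* if some field $K$ of characteristic two contains $\mathbb F_2$-independent elements $u_1,\dots,u_n$ and elements $w_1,\dots,w_m$ with
$$u_iu_j=\sum_{c\in G_{ij}}w_c\qquad\text{for all }i,j.\tag{3}$$
The field may be infinite, and the $w_c$ may be dependent. Such a matrix is valid, since a violation of Eq. (1) would give $(\sum_i x_iu_i)(\sum_j y_ju_j)=0$.

The solution of [3] with all labels distinct comes from independent indeterminates $u_i$. The solution with $2n-1$ bits comes from the powers of one indeterminate. The cyclic solutions with $n+1$ bits come from the powers of a primitive $(n+1)$th root of unity.

When $m=n$, validity makes $\Gamma_f$ invertible for all $f\neq0$. The measured bases and the computational basis then form a complete set of MUBs. The *standard* set is the usual finite-field one, associated with the lines through the origin of $\mathbb F_{2^n}^2$ [11, Example 2.4].

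**Property I.** *If a valid Gate Matrix with $m=n$ realizes a set of bases unitarily equivalent to the standard set, then it has field type.*

The proof is in Appendix A. The class thus includes the solution based on [2], and every other way of wiring the same measurement with $n$ bits.

## III. Gate Count with the Fewest Auxiliary Bits

### A. Lower bound

**Theorem I.** *Let $(u_i)$, $(v_j)$ and $(w_c)$ be any three bases of $\mathbb F_{2^n}$ over $\mathbb F_2$, and write $u_iv_j=\sum_cT_{ijc}w_c$. At least $\lfloor5n^2/4\rfloor$ of the coefficients $T_{ijc}$ are nonzero.*

*Likewise, every field-type Gate Matrix with $m=n$ satisfies*
$$\ell(G)\ge\left\lfloor\frac{5n^2}4\right\rfloor,\qquad g(G)\ge\frac12\left(\left\lfloor\frac{5n^2}4\right\rfloor+n\right).\tag{4}$$

The idea is as follows. A cell has one label only if its product is one of the $n$ elements $w_c$. Without finite subgroups, Pollard's argument shows that at least $\lfloor n^2/4\rfloor$ cells fail this test. With subgroups, the argument can stop early at a union of cosets. On such a union, however, an expansion has average length at least $4/3$. This is exactly the value needed to recover the same bound. Appendix B gives the proof.

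### B. A matching construction

Consider first six qubits and six auxiliary bits, with
$$G=\begin{pmatrix}
1,4&2,5&3,6&1&2&3\\
2,5&3,6&1&2&3&4\\
3,6&1&2&3&4&5\\
1&2&3&4&5&6\\
2&3&4&5&6&1,4\\
3&4&5&6&1,4&2,5
\end{pmatrix}.$$
This matrix has $45=5\cdot6^2/4$ labels and uses 27 controlled gates. It is an instance of the following construction, which uses the shifted polynomial bases of Fan and Dai [5].

**Theorem II.** *Suppose $x^n+x^s+1$ is irreducible over $\mathbb F_2$ for some $s$ with $n/2-1\le s\le n/2$. Then a field-type Gate Matrix with $m=n$ has exactly $\lfloor5n^2/4\rfloor$ labels. Its gate count exceeds the bound in Eq. (4) by at most $(n+1)/4$, and equals $5n^2/8+3n/4$ for even $n$. This applies to every $n=2\cdot3^j$.*

*Proof.* Let $\alpha$ be a root, and take $u_i=\alpha^{i-1}$ and $w_c=\alpha^{s+c-1}$. With $t=i+j-1$, set
$$G_{ij}=\begin{cases}
\{t,\ t+n-s\},&t\le s,\\
\{t-s\},&s<t\le n+s,\\
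\{t-n-s,\ t-n\},&t>n+s.
\end{cases}$$
Equation (3) follows from $1=\alpha^s+\alpha^n$ in the first case and from $\alpha^n=1+\alpha^s$ in the third. The number of cells with two labels is
$$\frac{s(s+1)}2+\frac{(n-s-1)(n-s)}2=\frac{n^2-1+(n-1-2s)^2}{4}=\left\lfloor\frac{n^2}4\right\rfloor.$$
Diagonal cells correspond to odd $t$. At most $\lceil n/2\rceil$ of them have two labels, and exactly $n/2$ do when $n$ is even. This gives the gate count.

For $n=2\cdot3^j$ and $s=3^j$, the trinomial is the cyclotomic polynomial of order $3^{j+1}$. It is irreducible because 2 is a primitive root modulo every power of 3. ∎

Other admissible pairs include $(n,s)=(3,1),(4,1),(5,2),(7,3),(9,4)$.

If the convention $G_{ii}=\{i\}$ is imposed, Eq. (4) still holds, and $2n(n+1)/3$ gates suffice for $n=2\cdot3^j$. To see this, divide the $3n/2$ roots of unity of order dividing $3^{j+1}$ into cosets of the cube roots of unity. Independently delete one uniformly random element from each coset. Each deleted element is the sum of the two survivors, so the survivors form a basis $(u_i)$. Take $w_i=u_i^2$.

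The $n/2$ pairs within a coset cost two gates each. For any other pair, $\sqrt{u_iu_j}$ lies in a third coset, so the expected cost is $4/3$. The expected total is
$$n+n+\frac43\cdot\frac{n(n-2)}2=\frac{2n(n+1)}3,$$
and some choice does at least as well.

## IV. Gate Count with Additional Auxiliary Bits

### A. Lower bound

Call an odd prime $p$ an *Artin prime* if 2 is a primitive root modulo $p$. Let $D(n,m)$ be the largest value of $p-1$, over Artin primes $p$, that divides some integer in $[n,m]$. Set $D(n,m)=0$ if there is none.

**Theorem III.** *Every field-type Gate Matrix with $m=n+k$ auxiliary bits satisfies*
$$g(G)\ge\frac{5n^2-D(n,m)^2}{8}-kn^{3/2}.\tag{5}$$
*Consequently, for every nonnegative function $k(n)=o(\log n)$, there is a set of $n$ of density one on which all field-type Gate Matrices with $m\le n+k(n)$ have at least $(5/8-o(1))n^2$ gates.*

The proof is in Appendix C. For the cyclic solutions, $k=1$ and $D=n$, so Eq. (5) gives their correct leading term $n^2/2$. In general, when $k=o(\sqrt n)$, a field-type matrix can beat the constant $5/8$ only if $D$ has order $n$.

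### B. Single Gate Matrices

Let $\mu(n)$ be the least number of auxiliary bits in a single Gate Matrix of field type. For odd $h$, let $d_h$ be the multiplicative order of 2 modulo $h$, with $d_1=1$. In characteristic two, the $h$th roots of unity span the field $\mathbb F_{2^{d_h}}$.

**Theorem IV.** *For every $n\ge2$,*
$$\mu(n)=\min_{h\text{ odd}}\ h\left(2\left\lceil\frac n{d_h}\right\rceil-1\right).\tag{6}$$
*In particular, $\mu(n)=n+1$ if and only if $n+1$ is an Artin prime.*

*Proof.* Kneser's theorem [12] states that finite nonempty subsets $A,B$ of an abelian group satisfy $|AB|\ge|AH|+|BH|-|H|$, where $H$ is the stabilizer of $AB$. Apply it to $A=B=U=\{u_1,\dots,u_n\}$. The group $H\subseteq K^\times$ has odd order $h$, and each coset contains at most $d_h$ elements of $U$. For a single matrix, therefore,
$$m\ge|UU|\ge h\,(2\lceil n/d_h\rceil-1).$$

Conversely, fix an odd $h$ and put $r=\lceil n/d_h\rceil$. Let $\zeta$ have order $h$ and let $y$ be an indeterminate. Choose $n$ of the independent elements $y^a\zeta^b$ with $0\le a<r$ and $0\le b<d_h$. Their products take at most $h(2r-1)$ values, which we use as the $w_c$. This proves Eq. (6).

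Suppose $h(2r-1)=n+1$. If $h=1$, then $n=2$, and 3 is an Artin prime. Otherwise $n\le rd_h\le r(h-1)$ gives $n+1\ge n+r+(r-1)h$. Thus $r=1$, $h=n+1$ and $d_h=h-1$, so $h$ is an Artin prime.

The same inequalities show that no term in Eq. (6) is below $n+1$. If $n+1$ is an Artin prime, $h=n+1$ attains this value. ∎

The term $h=1$ is the $2n-1$ solution of [3], and the last statement explains their list $2,4,10,12,18,28$. Equation (6) also shows, conditionally, that the range $o(\log n)$ in Theorem III cannot be enlarged to $\varepsilon\log n$.

**Corollary I.** *Assume the generalized Riemann hypothesis for Dedekind zeta functions. Then $\mu(n)=(1+o(1))n$. Moreover, for every $\varepsilon>0$, the integers with $\mu(n)\le n+\varepsilon\log n$ have positive lower density.*

This is also proved in Appendix C.

## V. Conclusion

For field-type Gate Matrices, using exactly $n$ auxiliary bits raises the leading gate count from $n^2/2$ to at least $5n^2/8$. Trinomials attain this constant for infinitely many $n$. For almost all $n$, adding $o(\log n)$ bits does not remove the increase. The number of bits that permits the minimum gate count is given exactly by Eq. (6).

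The field-type hypothesis is a real restriction. Nonassociative commutative semifields give valid matrices with $m=n$ whose bases are inequivalent to the standard set [11]. For an arbitrary valid matrix with $m=n$, we can prove only $\ell(G)\ge n^2+n-1$. Indeed, $\Gamma_{(1,\dots,1)}$ is invertible, so it differs from the all-ones matrix in at least $n-1$ cells, each of which has at least two labels.

Whether Eq. (4) holds for all valid matrices remains open. So do the field-type optimum in degrees without a suitable trinomial and the best constant under the convention $G_{ii}=\{i\}$.

## Appendix A: The standard bases

The subspaces $\{(x,\Gamma_fx)\}$, together with $\{(0,z)\}$, form a symplectic spread. That is, they are totally isotropic $n$-dimensional subspaces that partition the nonzero vectors of $\mathbb F_2^{2n}$. Two such spreads give unitarily equivalent MUBs exactly when a symplectic linear map carries one to the other ([13]; see [11, Theorem 2.3]).

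Put $K=\mathbb F_{2^n}$. Under the hypothesis of Property I, an $\mathbb F_2$-linear bijection sends our spread to the $K$-lines through the origin of $K^2$. After composing with an element of $\mathrm{GL}_2(K)$, we may assume that it sends $\{(x,0)\}$ and $\{(0,z)\}$ to the first and second axes. It then has the form $(x,z)\mapsto(\varphi(x),\psi(z))$, and
$$\psi(\Gamma_fx)=\gamma(f)\varphi(x)$$
for linear bijections $\varphi,\psi,\gamma:\mathbb F_2^n\to K$.

Choose the linear bijection $\chi$ with $y\cdot z=\operatorname{Tr}(\chi(y)\psi(z))$. Then
$$y^{T}\Gamma_fx=\operatorname{Tr}\big(\gamma(f)\chi(y)\varphi(x)\big).$$
Symmetry for every $f$ gives $\chi(y)\varphi(x)=\chi(x)\varphi(y)$. Hence $\chi=\lambda\varphi$ for some $\lambda\in K^\times$.

Let $e_i$ be the unit vectors. Put $u_i=\varphi(e_i)$, and let $(w_c)$ be the trace-dual basis of $(\lambda\gamma(e_c))$. The coefficient of $w_c$ in $u_iu_j$ is $\operatorname{Tr}(\lambda\gamma(e_c)u_iu_j)=(\Gamma_{e_c})_{ij}$. This is Eq. (3). ∎

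## Appendix B: The lower bound for $m=n$

Let $K$ have characteristic two, and let $w_1,\dots,w_m\in K$ span an $\mathbb F_2$-space $W$ of dimension at least $m-k$. For nonzero $z\in W$, let $1+\eta(z)$ be the least number of the $w_c$ that sum to $z$. Thus $\eta\ge0$, and $\eta$ vanishes at no more than $m$ points.

For a finite set $C$, write $\eta(C)=\sum_{z\in C}\eta(z)$. For finite $A,B\subseteq K^\times$ with $AB\subseteq W$, define
$$E(A,B)=\sum_{a\in A,\,b\in B}\eta(ab).$$

For a field-type matrix, put $U=\{u_1,\dots,u_n\}$. Then $W$ contains the independent set $u_1U$, so we may take $k=m-n$. Moreover,
$$\ell(G)\ge n^2+E(U,U).\tag{B1}$$

### 1. The cost of cosets

**Property II.** *Let $C\subseteq W$ be a finite union of cosets of a subgroup of $K^\times$ of prime order $p$. Then*
$$\eta(C)\ge\frac{|C|-kp}{3}.\tag{B2}$$
*If $p$ is not an Artin prime, then also*
$$\eta(C)\ge\frac{|C|}2-k.\tag{B3}$$

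*Proof.* Fix a shortest expansion of each element of $C$. Let $a$ be the number of elements whose expansion has one label. These $a$ labels are distinct, and
$$\eta(C)\ge|C|-a.\tag{B4}$$
Call one of these $a$ elements *isolated* if its label occurs in the expansion of no other element of $C$.

Each coset sums to zero, so adding its expansions gives a linear relation among the $w_c$. If the coset contains an isolated element, its relation involves a label absent from the relations of all other cosets. The relations from such cosets are therefore independent. There are at most $k$ of them, and hence at most $kp$ isolated elements.

The labels of the remaining one-label elements occur at least twice among the expansions. Counting all occurrences gives
$$|C|+\eta(C)\ge2a-kp.$$
Adding twice Eq. (B4) proves Eq. (B2).

If $p$ is not an Artin prime, each coset spans a space of dimension $d_p\le p/2$. The $a$ one-label elements then span dimension at most $|C|/2$ and satisfy at most $k$ independent relations. Thus $a\le|C|/2+k$, and Eq. (B4) gives Eq. (B3). ∎

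### 2. Reduction to cosets

This step is Pollard's induction [7], applied to the weights $\eta$. For a pair $(A,B)$, put
$$\sigma=|A|+|B|-m,\qquad \delta=\lfloor\sigma^2/4\rfloor-E(A,B).$$
Call the pair *admissible* if $\sigma\ge0$ and $|A|\ge|B|\ge\lfloor\sigma/2\rfloor$.

Each translate $bA$ contains at most $m$ zeros of $\eta$. Every pair, admissible or not, therefore satisfies
$$E(A,B)\ge|B|(\sigma-|B|),\qquad\text{and so}\qquad\delta\le(|B|-\sigma/2)^2.\tag{B5}$$

**Property III.** *Let $(A_0,B_0)$ be admissible, with parameters $\sigma_0$ and $\delta_0>0$. Then there is an admissible pair $(A,B)$ such that*
$$B\subseteq B_0,\qquad AB\subseteq A_0B_0,\qquad\sigma\le\sigma_0,\qquad\delta\ge\delta_0,\tag{B6}$$
*and $|B|>\sigma/2$. Moreover, the ratios of elements of $B$ generate a nontrivial finite group $H$ with $AH=A$.*

*Proof.* Among the admissible pairs satisfying Eq. (B6), choose one with $|B|$ minimal. Since $\delta\ge1$ and $E\ge0$, we have $\sigma\ge2$. Equation (B5) and admissibility then give $|B|\ge\sigma/2+1\ge2$.

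Suppose that $s=|A\cap zB|$ satisfies $0<s<|B|$ for some $z\in K^\times$. Define
$$A_1=A\cup zB,\qquad B_1=B\cap z^{-1}A,\qquad A_2=A\setminus zB,\qquad B_2=B\setminus B_1.$$
Counted with multiplicity, the products from $A\times B$ are those from $A_1\times B_1$ together with those from $A_2\times B_2$. Indeed, $A\times B_1$ and $A_2\times B_2$ occur on both sides. The remaining pairs $(a,b)\in zB_1\times B_2$ correspond to the pairs $(zb,z^{-1}a)\in zB_2\times B_1$. Hence
$$E(A,B)=E(A_1,B_1)+E(A_2,B_2).$$

If $s\ge\lfloor\sigma/2\rfloor$, then $(A_1,B_1)$ is admissible, with the same $\sigma$ and no smaller $\delta$. This contradicts minimality.

If $s<\lfloor\sigma/2\rfloor$, then $(A_2,B_2)$ is admissible, with parameter $\sigma-2s$. Equation (B5) gives $E(A_1,B_1)\ge s(\sigma-s)$. Since
$$\lfloor(\sigma-2s)^2/4\rfloor=\lfloor\sigma^2/4\rfloor-s(\sigma-s),$$
the pair $(A_2,B_2)$ has no smaller $\delta$. This again contradicts minimality.

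Thus every translate of $B$ that meets $A$ lies in $A$. Taking $z=a/b$ gives $ab'/b\in A$ for all $a\in A$ and $b,b'\in B$, so $AH=A$. The group $H$ is finite because $A$ is finite, and nontrivial because $|B|\ge2$. ∎

For this pair, $C=bA$ is independent of $b\in B$. It is a union of cosets of every subgroup of $H$, and
$$E(A,B)=|B|\,\eta(C),\qquad |C|=|A|.\tag{B7}$$
We also have $|A|+|B|=m+\sigma$ and $\sigma/2<|B|\le|A|$. Whenever $\sigma_0\le m$, it follows that
$$|A||B|\ge\frac\sigma2\left(m+\frac\sigma2\right)\ge\frac{3\sigma^2}4.\tag{B8}$$

### 3. Proof of Theorem I

Take $m=n$ and $k=0$. Let $A_0,B_0$ be any $n$-element subsets of $K^\times$ with $A_0B_0\subseteq W$. This pair is admissible, with $\sigma_0=n$.

If $\delta_0>0$, apply Property III and choose a subgroup of $H$ of prime order. Equations (B2), (B7) and (B8) give
$$E(A,B)\ge\frac{|A||B|}3\ge\frac{\sigma^2}4,$$
which contradicts $\delta>0$. Hence $E(A_0,B_0)\ge\lfloor n^2/4\rfloor$.

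For $A_0=\{u_i\}$ and $B_0=\{v_j\}$, the number of nonzero structure constants is $n^2+E(A_0,B_0)$. This proves the first statement. For a Gate Matrix, take $A_0=B_0=U$ and use Eqs. (B1) and (2). ∎

## Appendix C: Additional auxiliary bits

### 1. Proof of Eq. (5)

If $k\ge n/3$, Eq. (5) follows from Eq. (2). Assume $k<n/3$, and write $D=D(n,m)$. The pair $(U,U)$ is admissible, with $\sigma_0=n-k$. We claim that
$$\delta_0\le\max\{kn^{3/2},\,D^2/4\}.\tag{C1}$$
We may suppose that $\delta_0>0$. Take $A,B,H$ from Property III, so that $|B|\le n$ and $|H|\le|A|\le2n$. There are three cases.

**The order of $H$ is composite.** It then has a prime factor $p\le\sqrt{2n}$. Equations (B2), (B7) and (B8) give $\delta\le kp|B|/3\le kn^{3/2}$.

**The order of $H$ is a prime that is not an Artin prime.** Using Eq. (B3) in place of Eq. (B2) gives $\delta\le k|B|\le kn$.

**The order of $H$ is an Artin prime $p$.** The independent set $B\subseteq U$ lies in one coset of $H$, so $|B|\le p-1$. From $E\ge0$ and Eq. (B5),
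$$\delta\le\big(\min\{\sigma/2,\ |B|-\sigma/2\}\big)^2\le\frac{|B|^2}4\le\frac{(p-1)^2}4.$$
This is the kind of loss that appears in [8]. It remains to show that $p-1\le D$.

We use the linear Kneser theorem [14]. Let $V$ be a nonzero finite-dimensional subspace of a field extension in which every algebraic element is separable. Let $V^2$ be the span of the pairwise products, and let $F=\{z:zV^2\subseteq V^2\}$ be its stabilizer field. The theorem states that
$$\dim V^2\ge2\dim V-\dim F.$$

Separability is automatic over $\mathbb F_2$. For $V=\operatorname{span}U$ we have $n\le\dim V^2\le m$, so $\dim F\ge2n-m>m/2$. Thus $V^2$ is one-dimensional over $F$, and $\dim F\in[n,m]$.

Every ratio $u_i/u_j=u_iu_j/u_j^2$ therefore lies in $F$. Hence $H\subseteq F^\times$, and $p-1=d_p$ divides $\dim F$. This gives $p-1\le D$ and proves Eq. (C1).

Finally, Eqs. (2), (B1) and (C1) give
$$g(G)\ge\frac{n^2+n}2+\frac{(n-k)^2-1-D^2}8-\frac{kn^{3/2}}2\ge\frac{5n^2-D^2}8-kn^{3/2}.\qquad∎$$

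### 2. Almost all $n$

Fix $\varepsilon>0$. Let $\kappa=o(\log x)$ be the maximum of $k(n)$ over $x<n\le2x$. Suppose that such an $n$ has $D(n,n+k(n))>\varepsilon n$. For large $x$, the interval $[n,n+\kappa]$ then contains an integer $r(p-1)\le3x$, with $p$ prime and $r\le3/\varepsilon$.

By Chebyshev's bound there are $O(x/(\varepsilon\log x))$ integers of this form. Each accounts for at most $\kappa+1$ values of $n$, so only $o(x)$ values are affected.

Letting $\varepsilon$ tend to zero sufficiently slowly gives $D(n,n+k(n))=o(n)$ on a set of density one. Since $D$ is nondecreasing in $m$, Eq. (5) completes the proof of Theorem III. ∎

### 3. Proof of Corollary I

Under the stated hypothesis, Hooley [15] proved that the number of Artin primes up to $x$ is asymptotic to $c_{\mathrm A}x/\log x$, with $c_{\mathrm A}>0$. The first Artin prime above $n$ is therefore $(1+o(1))n$. Equation (6) gives $\mu(n)\le p$ for every Artin prime $p>n$, which proves the first statement.

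For the second statement, it suffices to treat small $\varepsilon$. Put $L=\lfloor\varepsilon\log x\rfloor$. The upper-bound sieve [16] shows that the number of prime pairs up to $3x$ with difference $h\ge1$ is $O\big(hx/(\phi(h)\log^2x)\big)$, where $\phi$ is Euler's function. Since $\sum_{h\le L}h/\phi(h)=O(L)$, there are $O(\varepsilon x/\log x)$ pairs with difference at most $L$.

For small $\varepsilon$ and large $x$, at least half of the Artin primes $p\in(2x,3x]$ therefore have no prime in $[p-L,p-1]$. These intervals are disjoint and contain at least $(c_{\mathrm A}\varepsilon/2-o(1))x$ integers in total. Each such integer $n$ exceeds $x$ and satisfies $\mu(n)\le p\le n+\varepsilon\log n$. ∎
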